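# HiPPO without Closure: State Space Models for Arbitrary Orthogonal Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

The HiPPO framework designs state space models (SSMs) whose state holds the coefficients of the input history in an orthogonal basis. Its general theorem, due to Gu, Johnson, Timalsina, Rudra and Ré, requires exact closure under differentiation. For sliding windows it gives only a limiting statement, with no error bound. We remove the closure requirement and bound the error at every finite state size, for all square-integrable time-invariant kernels and their warps and tilts.

To any $N$ such kernels we attach an explicit *closure defect* $\mathcal D$. A stable SSM reproduces an orthonormal basis of their span with total squared error at most $3\mathcal D$ using fewer than $2N$ states, and at most $4\sqrt{N\mathcal D}$ using $N$ states. The tradeoff is optimal up to a logarithm. The proof rests on a dimension-free stability version of Beurling's theorem.

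For sliding windows we characterize, under a mild condition, the bases whose average error can vanish. Polynomial bases fail this test. For the Fourier basis the optimal total error is $(1+o(1))\log^2N/(4\pi^2)$, attained by a new SSM, whereas HiPPO-FouT has error at least $e^{-4}N$.

## 1 Introduction

The S4 sequence model [3] is initialized with matrices from the HiPPO framework [2], which makes the state of a linear system track orthogonal projections of its input. Gu et al. [1] gave a general theorem for deriving such matrices. It explains the LegS matrix used by S4 and produces the sliding-window systems LegT and FouT.

That theorem leaves two questions open. First, it is silent when its closure hypothesis fails, however slightly. Second, its window systems substitute a reconstruction for the input leaving the window, and the effect of this substitution on the state is not estimated. Later work derives systems for general frames [6] and characterizes exact closure in discrete time [7]. To our knowledge, it does not determine how well the best SSM of a given size can track a prescribed basis.

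Our main result, Theorem 2, shows that approximate closure suffices, with absolute constants and no smoothness assumption. Specifically:

- We bound the error for every target and every state size $n\ge N$ by one explicit integral. The exact systems of [1] are the case where the integral is zero.
- We give a necessary and sufficient condition for a sliding-window basis to be tracked by $N$ states with vanishing average error. No choice of matrices achieves this for the Legendre basis.
- We find the optimal error for the Fourier window, including its leading constant. This lowers the total error from order $N$ for FouT to order $\log^2N$ at the same state size.

All proofs are in Appendix B.

## 2 Background

### 2.1 State Space Models: Shift-Invariant Kernel Spaces

The SSM $x'=\mathbf Ax+\mathbf Bu$ convolves its input with the vector of **kernels** $e^{t\mathbf A}\mathbf B$. We work in complex $L^2(0,\infty)$ with the shifts $(S_tf)(x)=f(x+t)$, $t\ge0$.

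A subspace $V$ is *real* if it is closed under conjugation, and $P_V$ denotes the orthogonal projection onto it. **For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm.** We use $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$. The *spectral density* of $V$ is $\rho_V=\frac1{2\pi}\sum_j|\hat v_j|^2$, for any orthonormal basis $(v_j)$.

**Definition 1.** An **SSM space** is a finite-dimensional real subspace of $L^2(0,\infty)$ invariant under every $S_t$.

The square-integrable linear combinations of the kernels of any real $n$-state SSM form an SSM space of dimension at most $n$. The converse is classical.

**Proposition 1.** Let $V$ be an SSM space of dimension $n$.

1. Every real basis of $V$ has the form $e^{t\mathbf A}\mathbf B$, with $\mathbf A,\mathbf B$ real and $\mathbf A$ stable. For an orthonormal basis, $\mathbf A+\mathbf A^\top=-\mathbf B\mathbf B^\top$.
2. For $1\le m\le n$, $V$ contains an SSM space of dimension $m$ or $m-1$.
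3. If the eigenvalues of $\mathbf A$, called the **poles**, are $\lambda_k=-a_k+ib_k$, then
$$\rho_V(\xi)=\frac1\pi\sum_k\frac{a_k}{a_k^2+(\xi-b_k)^2}.\tag{1}$$

In orthonormal coordinates these systems are therefore normal plus rank one, the structure used by S4.

### 2.2 HiPPO: Closure and Endpoint Hypotheses

Following [1], an SSM is **orthogonal** for a basis $(p_j)$ and measure $\omega$ if its kernels are $K_j=p_j\omega$ and $\int p_jp_k\omega=\delta_{jk}$. A time-invariant orthogonal SSM is called a **TOSSM**.

The general theorem of [1, Appendix C.2] concerns kernels
$$K_j(t,s)=f_j(\sigma(t,s))\,\sigma_s(t,s)\,\phi(t,s),\qquad t_0\le s\le t.\tag{2}$$
The warp $\sigma(t,\cdot)$ increases from $0$ at $t_0$ to $1$ at $t$. The ratios $\partial_t\sigma_s/\sigma_s$ and $\partial_t\phi/\phi$ depend only on $t$. The theorem produces an orthogonal SSM under two hypotheses.

- **Closure.** Each $\sigma_tf_j'(\sigma)$ is a linear combination of the $f_k(\sigma)$.
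- **Endpoint.** If $t_0$ moves, then as $N\to\infty$, $u(t_0)$ becomes a linear function of $x(t)$ and $u(t)$.

**HiPPO-LegS** has a fixed endpoint and is exact. **HiPPO-LegT** and **HiPPO-FouT** target the Legendre and Fourier bases on the unit window and rely on the endpoint hypothesis.

## 3 Robust HiPPO: Arbitrary Orthogonal Basis Projections

Section 3.1 states the general theorem. Section 3.2 treats sliding windows, and Section 3.3 treats measures, warps and tilts.

### 3.1 Approximate Closure Is Enough

Let $W\subset L^2(0,\infty)$ be the span of $N$ linearly independent real target kernels, and write $P=P_W$.

**Definition 2.** The **optimal error** with $n$ states is
$$\mathcal E_n(W)=\inf\{\|(I-P_V)P\|^2:\ V\text{ an SSM space},\ \dim V\le n\}.$$
The **defect at lag $t$** and the **closure defect** are
$$d(t)=\|(I-P)S_tP\|^2,\qquad \mathcal D(W)=\int_0^\infty d(t)\,\frac{dt}t.$$

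For an orthonormal basis $(K_j)$ of $W$, we have $d(t)=\sum_j\operatorname{dist}(K_j(\cdot+t),W)^2$. The error is the total squared $L^2$ error of the best linear readout of these kernels. Equivalently, it is the mean squared error of all $N$ coefficients under white-noise input. The trivial bound is $\mathcal E_n\le N$. Neither $\mathcal E_n$ nor $\mathcal D$ changes when time is rescaled.

**Theorem 2 (Robust HiPPO).** For every real $N$-dimensional $W\subset L^2(0,\infty)$ and every integer $r\ge0$,
$$\mathcal E_{N+r}(W)\le\Big(2+\frac N{r+1}\Big)\mathcal D(W).\tag{3}$$
In particular $\mathcal E_{2N-1}(W)\le3\mathcal D(W)$. With no extra states,
$$\tfrac14\sup_{t>0}d(t)\ \le\ \mathcal E_N(W)\ \le\ 4\sqrt{N\mathcal D(W)}.\tag{4}$$
Each upper bound is satisfied by an actual SSM space.

The construction does not differentiate the basis. It forms the all-pass filter whose group delay is the spectral density of $W$, up to the factor $2\pi$. It then takes the poles of an optimal Hankel-norm approximation of that filter. The main step is to show that the filter determines $W$ up to squared error $\mathcal D(W)$.

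### 3.2 Finite Window SSMs

In this section $W_N\subset L^2[0,1]$ is real and has dimension $N$. Its projection is $P_N$ and its defect is $d_N(t)$.

Convergence of each *fixed* kernel as $N\to\infty$ is easy to arrange for any basis. Replace $r$ states of the system in (4) by the first $r$ Laguerre functions, at a cost of at most $r+1$, and let $r\to\infty$ slowly. Reconstruction uses all $N$ coefficients, however, so we ask when $\mathcal E_N/N\to0$.

#### 3.2.1 Which Windows Can Be Tracked

**Theorem 3.** Let $m(h)=\limsup_N\frac1N\|1_{[0,h]}P_N\|^2$, and suppose $m(h)\log(1/h)\to0$ as $h\to0$. Then
$$\mathcal E_N(W_N)=o(N)\quad\Longleftrightarrow\quad\sup_td_N(t)=o(N).$$

The assumption says that the kernels do not concentrate at lag zero. It holds for the Fourier basis and for the following polynomial bases.

**Corollary 4.** Let $\omega\in L^2[0,1]$ be positive almost everywhere, and let $W_N=\{p\omega:\deg p<N\}$. Then $\mathcal E_N(W_N)\ge N/150$ for all large $N$.

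The case $\omega=1$ is the target of LegT.

#### 3.2.2 HiPPO-FouL

Let $N=2M+1$, $\Omega=\pi N$, and
$$W_N^{\rm Fou}=\operatorname{span}\{e^{2\pi ikt}1_{[0,1]}(t):|k|\le M\}.$$
Put $s_\pm=2\pm i\Omega$. For $\operatorname{Re}s\le0$ define, with principal logarithms,
$$G(s)=\tfrac12\big[\log\Omega-\log(s_+-s)-\log(s_--s)\big].$$
For $|k|\le M$, the equation $\lambda_k=2\pi ik+G(\lambda_k)$ has a unique solution $\lambda_k=-a_k+ib_k$ in the left half-plane. Fixed-point iteration finds it. We define **HiPPO-FouL**, for Fourier with logarithmic damping, by
$$\mathbf A_{kl}=\begin{cases}-2\sqrt{a_ka_l}&k>l\\ \lambda_k&k=l\\0&k<l,\end{cases}\qquad\mathbf B_k=\sqrt{2a_k}.\tag{5}$$
The poles come in conjugate pairs, so this system is unitarily equivalent to a real one.

**Theorem 5.** As $N\to\infty$ through odd integers,
$$\mathcal D(W_N^{\rm Fou})\sim\frac{\log^2N}{2\pi^2},\qquad\mathcal E_N(W_N^{\rm Fou})\sim\frac{\log^2N}{4\pi^2}.$$
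With its best readout, FouL has error at most $\frac{\log^2N}{4\pi^2}+O(\log^{3/2}N)$, and its error on each fixed kernel tends to zero. With any readout, FouT has error at least $e^{-4}N$.

The lower bounds for LegT and FouT concern the whole state. They do not contradict convergence of individual kernels.

### 3.3 Properties of Robust HiPPO: Measures, Warps and Tilts

We now express Theorem 2 in terms of bases and measures.

**Corollary 6.** Let $p_0,\dots,p_{N-1}$ be real and orthonormal for a weight $0\le\omega\le\beta$ on $(0,\infty)$, with $p_j=0$ where $\omega=0$. Put $K=(p_j\omega)_j$ and $\mathcal D=\mathcal D(\operatorname{span}K_j)$.

1. There is a stable real SSM with at most $N+r$ states and a readout matrix $\mathbf C$ such that
$$\int_0^\infty|K(t)-\mathbf Ce^{t\mathbf A}\mathbf B|^2dt\le\beta\Big(2+\frac N{r+1}\Big)\mathcal D.$$
2. Suppose also that $\omega\ge\alpha>0$ wherever $\omega\ne0$. Then there is an exact $N$-state TOSSM with measure $\tilde\omega=\max(\omega,\alpha)$ whose basis satisfies
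$$\sum_j\int|p_j-\tilde p_j|^2\,\tilde\omega\le\frac{8\beta}\alpha\sqrt{N\mathcal D}.$$

Some extension of a window measure is necessary in part 2, because a nonzero SSM kernel cannot vanish on an interval.

**Corollary 7.** Let $a$ be increasing and $C^1$ on $(t_0,\infty)$, with $a(t_0+)=-\infty$. Let $\mu\in C^1$ and $\nu$ be nonvanishing. The bound in Corollary 6(1) holds at every time $t$ for the target $\mu(t)\nu(s)K(a(t)-a(s))$ and the system
$$\Big(a'\mathbf A+\frac{\mu'}\mu\mathbf I,\ \mu\nu\mathbf B,\ \mathbf C\Big),$$
with squared error integrated against $a'(s)\,ds/(\mu(t)\nu(s))^2$. Every kernel (2) with a fixed endpoint that satisfies the closure hypothesis is a target of this form with $\mathcal D=0$.

### 3.4 Discussion

| Target | Matrices | Statement in [1] | Total error with $N$ states |
|---|---|---|---|
| Closed family, such as LegS | Those of [1] | Exact | $0$ |
| Arbitrary kernels | Theorem 2 | None | $\le4\sqrt{N\mathcal D}$ |
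| Legendre window | Any, including LegT | Limit, for LegT | $\ge N/150$ for large $N$ |
| Fourier window | FouT | Limit | $\ge e^{-4}N$ |
| Fourier window | FouL | None | $\sim\log^2N/(4\pi^2)$, optimal |

**Scope.** We cover targets that become time-invariant and square-integrable after a warp and a tilt. These include LegS, LegT and FouT. The frameworks of [1, 4] also allow windows of varying length that are not time-invariant in any clock, and we give no bound for those. We make no claim about the accuracy of trained models.

## 4 Examples

Two families show that the form of Theorem 2 is close to necessary.

**Proposition 8 (Extra states).** For all integers $1\le m\le N$, there is a real $N$-dimensional $W$ with
$$\mathcal D(W)\le\frac{m^2}N\Big(1+\log\frac{N+m}m\Big),\qquad\mathcal E_{N+r}(W)\ge\frac m6\quad\text{for }0\le r\le m/2.$$

Taking $m=2r+1$ shows that the factor in (3) is optimal up to a logarithm for $r<N/2$. Taking $r=0$ shows that the upper bound in (4) is optimal up to the square root of that logarithm. We do not know whether these gaps can be closed.

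**Proposition 9 (All lags are needed).** For every $N$, there is a real $N$-dimensional $W$ with $\sup_td(t)\le32$ and $\mathcal E_{2N}(W)\ge N/2$.

So the integral in $\mathcal D$ cannot be replaced by a supremum. After rescaling time, this example also shows that the assumption of Theorem 3 cannot be dropped.

## 5 Summary: HiPPO without Closure

- Exact closure can be replaced by the defect $\mathcal D$. Doubling the state size gives error at most $3\mathcal D$.
- A window basis that does not concentrate at lag zero can be tracked with vanishing average error exactly when its defect is uniformly $o(N)$.
- Polynomial windows fail this condition. The Fourier window satisfies it, and logarithmic damping gives its asymptotically optimal SSM.

## A Related Work

**HiPPO and its extensions.** LegT originates in the Legendre Memory Unit [5]. The papers [2, 4, 1] obtain their matrices by differentiating projection coefficients. SaFARi [6] extends this method to general frames and analyzes truncations of the resulting infinite system. HiPPO Zoo [8] adds adaptive and nonlinear mechanisms.

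Closest to our question, Zhou, Gao and Li [7] characterize exact closure in discrete time through a one-step defect and study the smallest exact enlargement of the state. Our theorem bounds the accumulated error when closure is inexact. It applies to continuous-time windows, which have no finite exact enlargement.

**Invariant subspaces and model reduction.** The case $\mathcal D=0$ belongs to the classical Beurling–Lax theory [16]. Subspaces whose failure of invariance has finite rank are described in [17]. Lemma B.3 is instead a metric stability estimate. Rational approximation rates for a fixed delay system appear in [18], whereas our target grows with the state size. The triangular form (5) is the Takenaka–Malmquist realization [10], recently applied to deep SSMs in [9]. Our contribution to (5) is the choice of poles and its optimality.

**Borrowed techniques.** Lemma B.2 uses the boson–fermion correspondence [14] and the Murnaghan–Nakayama rule, including the known fact that a partition cannot be tiled by fewer border strips than it has diagonal cells. Encoding a density as the derivative of a phase is standard in bosonization [15]. The reduction to finitely many states is an application of the Adamyan–Arov–Krein theorem [11]. The random spectral threshold in Appendix B.4 follows Connes [20], and the comparison with time and frequency cutoffs follows [21].

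## B Proof Details

### B.1 Proofs from Background

*Proof of Proposition 1.* Let $v$ be a real basis, written as a column. The restriction of $S_t$ to $V$ is a continuous matrix semigroup, so $v(\cdot+t)=e^{t\mathbf A}v$ for a real $\mathbf A$. Then $e^{-x\mathbf A}v(x)$ is shift-invariant, hence almost everywhere a constant $\mathbf B$. Since $S_t\to0$ strongly, $\mathbf A$ is stable. Integrating $(vv^\top)'$ gives the identity in part 1. Part 2 follows from the real Schur form.

For part 3, the Takenaka–Malmquist functions [10] are an orthonormal basis of $V$. Their Laplace transforms are
$$\frac{\sqrt{2a_k}}{s-\lambda_k}\prod_{l<k}\frac{s+\bar\lambda_l}{s-\lambda_l},$$
and they are the kernels of the system (5) built from the poles of $V$. Taking squared moduli at $s=i\xi$ gives (1). ∎

Removing one dimension from $V$ raises $\|(I-P_V)P\|^2$ by at most one. Part 2 therefore gives
$$\mathcal E_N\le\mathcal E_{N+r}+r+1.\tag{6}$$
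An SSM space can also be enlarged to any greater dimension by adding decaying real exponentials.

### B.2 General Theory

We first pass to discrete time. Let $\ell_j$ be the orthonormal Laguerre functions, given by
$$\sum_{j\ge0}\ell_j(x)z^j=\frac1{1-z}\exp\Big(-\frac x2\cdot\frac{1+z}{1-z}\Big).$$
Define the backward shift $T$ by $T\ell_j=\ell_{j-1}$ and $T\ell_0=0$.

**Lemma B.1.** A finite-dimensional subspace is invariant under all $S_t$ if and only if it is invariant under $T$. If $\mathcal D(W)<\infty$, then
$$\mathcal D(W)=\sum_{k\ge1}\frac1k\|(I-P)T^kP\|^2.\tag{7}$$

*Proof.* The generating function gives $S_t\ell_j=\sum_{k\le j}c_k(t)\ell_{j-k}$, where
$$\sum_kc_k(t)z^k=\exp\Big(-\frac t2\cdot\frac{1+z}{1-z}\Big).$$
Thus $c_0=e^{-t/2}$. Differentiating in $z$ gives $c_k=-th_k/k$ for $k\ge1$, where $h_k(t)=e^{-t/2}\mathrm{Lag}^{(1)}_{k-1}(t)$.

The generalized Laguerre polynomials $\mathrm{Lag}^{(1)}_{k-1}$ are complete and orthogonal for $te^{-t}dt$, with squared norms $k$. Hence $(\sqrt k\,c_k)_{k\ge1}$ is an orthonormal basis of $L^2(dt/t)$, and $\int h_kc_l\,dt=-\delta_{kl}$ for $l\ge1$. The generating function also gives $\int h_kc_0\,dt=1$. Testing on each $\ell_j$, we obtain
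$$\int_0^\infty h_k(t)S_t\,dt=I-T^k.\tag{8}$$
So the coefficient of $t\mapsto(I-P)S_tP$ against $\sqrt k\,c_k$ is $k^{-1/2}(I-P)T^kP$. Parseval's identity gives (7).

By (8), invariance under all $S_t$ implies invariance under $T$. Conversely, let $V$ be finite-dimensional and $T$-invariant. Since $I-T$ is injective, each $v\in V$ equals $(I-T)f$ for some $f\in V$. Then $v(x)=\int_0^\infty e^{-t/2}f(x+t)\,dt$, so $v'=v/2-f\in V$. A basis of $V$ thus solves a constant-coefficient linear ODE, and $V$ is shift-invariant. ∎

Using $(\ell_j)$, identify $L^2(0,\infty)$ with $\ell^2(\mathbb N_0)\subset\ell^2(\mathbb Z)=L^2(\mathbb T)$, where $e_j=z^j$. Let $Ue_j=e_{j-1}$, which is multiplication by $\bar z$. Let $\Pi$ be the projection onto the coordinates $j<0$.

**Lemma B.2.** Let $Q$ be an orthogonal projection on $\ell^2(\mathbb Z)$. Suppose $X=Q-\Pi$ has trace zero and its entries decay exponentially in $|i|+|j|$. Then
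$$\|(1-\Pi)Q\|^2\le\sum_{k\ge1}\frac1k\Big(\|(1-Q)U^kQ\|^2+|\operatorname{tr}U^kX|^2\Big).\tag{9}$$

*Proof.* **Exterior powers.** First suppose that $X$ is supported on $[-L,L)^2$. The range of $Q$ is the sum of $\ell^2(j<-L)$ and a subspace $E\subset\mathbb C^{[-L,L)}$. The trace condition gives $\dim E=L$. Let $\tau$ be the wedge product of an orthonormal basis of $E$.

For a matrix $Z$ on $\mathbb C^{[-L,L)}$, let $\widehat Z$ act on a wedge by applying $Z$ to each factor in turn and summing. Expanding in an orthonormal basis that extends the basis of $E$ gives
$$\langle\widehat Z\tau,\tau\rangle=\operatorname{tr}ZP_E,\qquad\|\widehat Z\tau\|^2=|\operatorname{tr}ZP_E|^2+\|(I-P_E)ZP_E\|^2.$$
Let $Z_k$ be the compression of $U^k$ to $[-L,L)$, and let $J$ be that of $1-\Pi$. Then (9) reads
$$\langle\widehat J\tau,\tau\rangle\le\sum_k\frac1k\|\widehat Z_k\tau\|^2.\tag{10}$$

**Symmetric functions.** Give the ring of symmetric functions the Hall inner product. We use three standard facts [13, I.4; I.3, Example 11; I.5, Example 3].

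- The Schur functions $\mathsf s_\lambda$ are an orthonormal basis. The products of power sums $\mathsf p_\mu=\prod_i\mathsf p_{\mu_i}$ are an orthogonal basis.
- The adjoint of multiplication by $\mathsf p_k$ is $\mathsf p_k^\perp=k\,\partial/\partial\mathsf p_k$.
- (Murnaghan–Nakayama.) $\mathsf p_k\mathsf s_\mu=\sum\pm\mathsf s_\lambda$, summed over $\lambda$ obtained from $\mu$ by adding a border strip of size $k$. Equivalently, one of the numbers $\mu_i-i$ is raised by $k$ to an unoccupied value, and the sign is that of the reordering.

Identify $e_{\lambda_1-1}\wedge\dots\wedge e_{\lambda_L-L}$ with $\mathsf s_\lambda$, for $\lambda$ inside the $L\times L$ box. This embedding is isometric. By the adjoint of the third fact, $\widehat Z_k$ becomes $\mathsf p_k^\perp$. The operator $\widehat J$ becomes
$$\mathsf R\,\mathsf s_\lambda=\#\{i:\lambda_i\ge i\}\,\mathsf s_\lambda,$$
which counts the diagonal cells of $\lambda$. The right side of (10) is $\langle\mathsf N\tau,\tau\rangle$, where $\mathsf N=\sum_k\mathsf p_k\,\partial/\partial\mathsf p_k$ multiplies $\mathsf p_\mu$ by the number of parts of $\mu$.

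Both $\mathsf R$ and $\mathsf N$ are self-adjoint on the finite-dimensional space of symmetric functions of degree at most $L^2$. Their eigenvalues are nonnegative integers.

A border strip contains at most one diagonal cell. Hence a product of at most $j$ power sums involves only Schur functions with at most $j$ diagonal cells. In terms of spectral projections, $1[\mathsf N\le j]\le1[\mathsf R\le j]$. Therefore
$$\mathsf R=\sum_{j\ge0}\big(I-1[\mathsf R\le j]\big)\le\sum_{j\ge0}\big(I-1[\mathsf N\le j]\big)=\mathsf N,$$
which proves (10).

**Removing the cutoff.** In general, let $X_L$ be the compression of $X$ to $[-L,L)$. Then $\Pi+X_L$ is within $O(e^{-cL})$ of $Q$ in trace norm, for some $c>0$. By the resolvent integral over $|\zeta-1|=1/2$, so is its spectral projection $Q_L$ for $(1/2,\infty)$.

The difference $Q_L-\Pi$ is supported on $[-L,L)^2$. Its trace is an integer tending to zero, so it is eventually zero, and (9) holds for $Q_L$. The terms with $k\ge2L$ vanish for $Q_L$. Each remaining term differs from the corresponding term for $Q$ by $O(e^{-cL})$ times a polynomial in $L$. Let $L\to\infty$. ∎

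The next lemma is the stability version of Beurling's theorem. For the rest of this subsection, $\mathcal D$ denotes the sum in (7).

**Lemma B.3.** Suppose $W$ has a real orthonormal basis $f_1,\dots,f_N$ with exponentially decaying coefficients. Put
$$\rho(\vartheta)=\sum_j|f_j(e^{i\vartheta})|^2,\qquad\Theta(e^{i\vartheta})=\exp\Big(i\int_0^\vartheta\rho\Big),\qquad Q_\Theta=\Theta\Pi\bar\Theta.$$
Then $\operatorname{tr}(Q_\Theta-\Pi)=N$ and
$$\|(1-Q_\Theta)\Pi\|^2+\|(1-Q_\Theta)P\|^2\le\mathcal D.\tag{11}$$

*Proof.* The function $\rho$ is real-analytic with mean $N$. So $\Theta$ is single-valued and analytic near $\mathbb T$.

With respect to normalized arc length, the commutator $\Theta\Pi-\Pi\Theta$ has integral kernel $w(\Theta(z)-\Theta(w))/(z-w)$. This is checked on monomials and then summed. Hence $Q_\Theta-\Pi$ has the real-analytic kernel
$$\frac{w\,(\Theta(z)-\Theta(w))}{(z-w)\,\Theta(w)}.$$
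Its diagonal value is $z\Theta'(z)/\Theta(z)=\rho$, which gives the trace. The kernel $\sum_jf_j(z)\overline{f_j(w)}$ of $P$ has the same diagonal.

Set $Q=\bar\Theta(\Pi+P)\Theta$. Then
$$X=Q-\Pi=\bar\Theta\big(P-(Q_\Theta-\Pi)\big)\Theta$$
has a real-analytic kernel that vanishes on the diagonal. Its entries therefore decay exponentially, and $\operatorname{tr}U^kX=0$ for all $k\ge0$.

Since $\Theta$ commutes with $U$, we have $\|(1-Q)U^kQ\|=\|(I-P)T^kP\|$. Also $\|(1-\Pi)Q\|=\|(1-Q_\Theta)(\Pi+P)\|$. Now (9) becomes (11). ∎

We also use the **Adamyan–Arov–Krein theorem** [11; 12, §4.1]. If $\Gamma$ is a compact scalar Hankel operator with singular values $\sigma_1\ge\sigma_2\ge\cdots$, then for each $n$ there is a unique Hankel operator $\Gamma_n$ of rank at most $n$ with $\|\Gamma-\Gamma_n\|_{\rm op}=\sigma_{n+1}$.

*Proof of Theorem 2.* For the upper bounds we may assume $\mathcal D(W)<\infty$. Put $n=N+r$.

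**Exponentially decaying targets.** Let $W$ be as in Lemma B.3, and call the two terms on the left of (11) $\delta$ and $\delta'$. Consider the Hankel contraction $\Gamma=\Pi\bar\Theta|_{\ell^2(\mathbb N_0)}$. Its matrix is real because $\rho$ is even. Summing the diagonal entries of $Q_\Theta-\Pi$ gives
$$N=\|\Gamma\|^2-\delta.$$

Write $\Theta=z^Ne^{g-\bar g}$, with $g$ analytic near the closed disc. For $0\le j<N$, the function $\bar\Theta z^je^g=z^{j-N}e^{\bar g}$ lies in the range of $\Pi$. Thus $\Gamma$ is isometric on an $N$-dimensional space, and $\sigma_1=\dots=\sigma_N=1$. It follows that
$$\sum_{j>N}\sigma_j^2=\delta,\qquad\sigma_{n+1}^2\le\frac\delta{r+1}.$$

Let $V=(\ker\Gamma_n)^\perp$. It has dimension at most $n$, and it is real by uniqueness of $\Gamma_n$. The kernel of a Hankel operator is $T^*$-invariant, so $V$ is an SSM space by Lemma B.1.

The $j$th singular value of $\Gamma(I-P_V)=(\Gamma-\Gamma_n)(I-P_V)$ is at most $\min(\sigma_j,\sigma_{n+1})$. Hence
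$$\|\Gamma(I-P_V)\|^2\le N\sigma_{n+1}^2+\delta\le\kappa\delta,\qquad\kappa=1+\frac N{r+1}.$$
For the projection $Z=1-\Pi-P_V$ we have $\|ZQ_\Theta\|=\|\Gamma(I-P_V)\|$. By Cauchy–Schwarz and (11),
$$\|(I-P_V)P\|=\|ZP\|\le\|(1-Q_\Theta)P\|+\|ZQ_\Theta\|\le\sqrt{\delta'}+\sqrt{\kappa\delta}\le\sqrt{(1+\kappa)\mathcal D}.$$
This is (3).

**General targets.** For $0<\gamma<1$, let $R_\gamma e_j=\gamma^je_j$, and let $P_\gamma$ project onto $R_\gamma W$. As $\gamma\to1$, we have $P_\gamma\to P$ in trace norm, and the least singular value $m_\gamma$ of $R_\gamma|_W$ tends to $1$.

Since $T^kR_\gamma=\gamma^kR_\gamma T^k$,
$$(I-P_\gamma)T^kR_\gamma P=\gamma^k(I-P_\gamma)R_\gamma(I-P)T^kP.$$
So the sum (7) for $R_\gamma W$ is at most $m_\gamma^{-2}\mathcal D(W)$. Let $V_\gamma$ be the SSM space just constructed for $R_\gamma W$.

Along a subsequence, $P_{V_\gamma}$ converges weakly to a real operator $0\le Y\le I$. All its minors of order $n+1$ vanish, so its rank is at most $n$. The inequality $TP_{V_\gamma}T^*\le P_{V_\gamma}$ passes to the limit and gives $TYT^*\le Y$. Thus $\ker Y$ is $T^*$-invariant, and $V=\operatorname{ran}Y$ is an SSM space. Since $P_V\ge Y$,
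$$\|(I-P_V)P\|^2\le N-\operatorname{tr}YP=\lim\|(I-P_{V_\gamma})P_\gamma\|^2\le(1+\kappa)\mathcal D(W).$$

**Exactly $N$ states.** Put $x=\sqrt{N\mathcal D}$. If $\mathcal D\ge N/16$, the trivial bound $N\le4x$ suffices. Otherwise $2\mathcal D\le x/2$, and there are two cases.

- If $x\le2$, take $r=0$. The error is at most $2\mathcal D+x^2\le4x$.
- If $x>2$, take $r+1=\lceil x\rceil$ and remove states as in (6). The error is at most $2\mathcal D+x+\lceil x\rceil\le4x$.

**Lower bound.** Let $V$ be an SSM space with $\dim V\le N$. By invariance,
$$(I-P)S_tP=(I-P)S_t(I-P_V)P+(I-P)P_VS_tP_VP.$$
Also $\|(I-P)P_V\|^2=\dim V-\operatorname{tr}PP_V\le\|(I-P_V)P\|^2$. Therefore $\sqrt{d(t)}\le2\|(I-P_V)P\|$. ∎

### B.3 Measures, Warps and Tilts

*Proof of Corollary 6.* The Gram matrix $\int KK^\top=\int pp^\top\omega^2$ is at most $\beta\mathbf I$. Hence
$$\sum_j\operatorname{dist}(K_j,V)^2\le\beta\|(I-P_V)P\|^2.$$
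Part 1 follows from (3) and Proposition 1.

For part 2, take $V$ from (4) and enlarge it to dimension $N$. The $K_j$ are orthonormal in $L^2(dt/\tilde\omega)$. In this space, the principal angles $\theta_j$ between $W$ and $V$ satisfy $\sum\sin^2\theta_j\le4(\beta/\alpha)\sqrt{N\mathcal D}$.

Apply to $(K_j)$ the real isometry $W\to V$ that matches principal vectors. This gives an orthonormal basis $(\tilde K_j)$ at total squared distance
$$\sum_j2(1-\cos\theta_j)\le2\sum_j\sin^2\theta_j.$$
By Proposition 1, these are the kernels of an SSM. Put $\tilde p_j=\tilde K_j/\tilde\omega$. ∎

*Proof of Corollary 7.* The displayed system has state kernel $\mu(t)\nu(s)e^{(a(t)-a(s))\mathbf A}\mathbf B$. The substitution $x=a(t)-a(s)$ gives the bound.

In (2), both $\sigma_s$ and $\phi$ are products of a function of $t$ and a function of $s$. If $t_0$ is fixed, the boundary values of $\sigma$ force $\sigma=g(s)/g(t)$ for an increasing $g$ with $g(t_0+)=0$. Put $a=\log g$. The kernel becomes $\mu(t)\nu(s)f_j(e^{-(a(t)-a(s))})$.

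Since $\sigma_t=-a'(t)\sigma$, closure says that the span of the functions $x\mapsto f_j(e^{-x})$ is closed under differentiation. Multiply them by $e^{-cx}$ with $c$ large, and absorb the inverse factor into $\mu$ and $\nu$. Their span is then an SSM space, so $\mathcal D=0$. ∎

### B.4 Finite Windows

#### B.4.1 The Tracking Criterion

*Proof of Theorem 3.* Necessity follows from (4). For sufficiency we smooth $P=P_N$ at small lags and apply Theorem 2. Fix $0<h<1/2$, let $U_s$ be left translation on $L^2(\mathbb R)$, and set
$$Y=\frac1h\int_0^hU_s^*PU_s\,ds.$$
This is a real positive operator of trace $N$, supported on $L^2[0,2]$. We have
$$\|U_s^*PU_s-P\|^2=2N-2\|PU_sP\|^2=2\|1_{[0,s]}P\|^2+2d_N(s).$$
Averaging this identity, and separately shifting the interval of integration, gives
$$e:=\|Y-P\|^2\le(2m(h)+o(1))N,\qquad\|U_tY-YU_t\|\le\frac{2t\sqrt N}h.$$

For $\theta\in[1/4,3/4]$, let $P_\theta=1[Y>\theta]$, with range $W_\theta$ and defect $d_\theta$. For $b\in\{0,1\}$ and real $y$, we have $|1[y>\theta]-b|\le4|y-b|$. Expanding in eigenbases of $Y$ and $P$ gives $\|P_\theta-P\|^2\le16e$. Thus $\dim W_\theta\le\min(4N,N+16e)$.

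Let $y_i$ be the eigenvalues of $Y$, and let $u_{ij}$ be the entries of $U_t$ in its eigenbasis. Then $d_\theta(t)\le\sum_{y_i\le\theta<y_j}|u_{ij}|^2$. For uniform $\theta$, Cauchy–Schwarz gives
$$\mathbb E\,d_\theta(t)\le2\sum_{j:\,y_j>1/4}\sum_i|y_i-y_j||u_{ij}|^2\le2\sqrt{4N}\,\|U_tY-YU_t\|\le\frac{8Nt}h.$$
So we can choose $\theta$ with $\int_0^{h^2}d_\theta(t)\,dt/t\le8Nh$.

For the remaining lags, use $\sqrt{d_\theta(t)}\le\sqrt{d_N(t)}+8\sqrt e$, and $d_\theta(t)=0$ for $t>2$. This gives
$$\mathcal D(W_\theta)\le\big(8h+128\,m(h)\log(2/h^2)+o(1)\big)N.$$
Apply (4) to $W_\theta$, then the triangle inequality and (6), to obtain
$$\mathcal E_N(W_N)\le16\sqrt{N\mathcal D(W_\theta)}+48e+1.$$
Divide by $N$, let $N\to\infty$, and then let $h\to0$. ∎

*Proof of Corollary 4.* An orthonormal basis of $W_N$ is $(q_j\omega)_{j<N}$, where $q_j$ are the orthonormal polynomials for $\omega^2$. This weight is integrable and positive almost everywhere. By Rakhmanov's theorem (see [19]), $q_j^2\omega^2dx$ converges weakly to $dx/(\pi\sqrt{x(1-x)})$.

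The limit gives mass $1/3$ to $[3/4,1]$ and mass $1/6$ to $[1/4,1/2]$. Moreover,
$$\|1_{[3/4,1]}P\|=\|1_{[1/4,1/2]}S_{1/2}P\|\le\|1_{[1/4,1/2]}P\|+\sqrt{d_N(1/2)}.$$
By (4), $\liminf\mathcal E_N/N\ge\frac14(3^{-1/2}-6^{-1/2})^2>1/150$. ∎

#### B.4.2 Optimality of HiPPO-FouL

*Proof of Theorem 5.* Write $W=W_N^{\rm Fou}$.

**The defect.** For $t\le1$ and $m\ne0$, the shift of mode $k$ has a coefficient of modulus $|\sin\pi mt|/(\pi|m|)$ on mode $k+m$. Hence
$$d(t)=2\sum_{m\ge1}\min(m,N)\frac{\sin^2\pi mt}{\pi^2m^2}\quad(t\le1),\qquad d(t)=0\quad(t>1).$$
Since $\int_0^1\sin^2(\pi mt)\,dt/t=\frac12\log m+O(1)$, we get $\mathcal D=\log^2N/(2\pi^2)+O(\log N)$.

**Time and frequency leakage.** Work in $L^2(\mathbb R)$. Let $\chi$ be multiplication by $1_{[0,1]}$, let $F_J$ project onto frequencies in $J$, and put $F=F_{[-\Omega,\Omega]}$. We have
$$\rho_W(\xi)=\sum_{|k|\le M}\frac{2\sin^2(\xi/2)}{\pi(\xi-2\pi k)^2}\le\frac1{2\pi},$$
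because the sum over all integers $k$ equals $1/(2\pi)$. Mode $k$ has mass $O(1/(M+1-|k|))$ outside the band. So $\eta:=\|(1-F)P\|^2=O(\log N)$. Since $\|F\chi\|^2=N$, it follows that
$$\|F(\chi-P)\|^2=\eta,\qquad\|F_JP\|^2\ge\frac{|J|}{2\pi}-\eta\quad\text{for }J\subset[-\Omega,\Omega].\tag{12}$$

For an SSM space $V$, define
$$\mathsf e=\|(I-P_V)P\|^2,\qquad\mathsf t=\|(1-\chi)P_V\|^2=\|S_1P_V\|^2,\qquad\mathsf f=\|(1-F)P_V\|^2.$$
The eigenvalues of $S_1|_V$ are $e^{\lambda_k}$, so Schur's inequality gives
$$\mathsf t\ge\sum_ke^{-2a_k}.\tag{13}$$
If $\dim V=N$, then $\mathsf e=\|(I-P)P_V\|^2=\mathsf t+\|(\chi-P)P_V\|^2$. The triangle inequality and (12) then give
$$\mathsf t\le\mathsf e\le\mathsf t+(\sqrt{\mathsf f}+\sqrt\eta)^2,\qquad\sqrt{\mathsf f}\le\sqrt{\mathsf e}+\sqrt\eta.\tag{14}$$

**FouT.** The FouT matrices of [1] satisfy $\mathbf A+\mathbf A^\top=-\mathbf B\mathbf B^\top$ and $|\mathbf B|^2=4+8M=4N$. So the real parts of their eigenvalues are nonpositive and sum to $-2N$. The associated SSM space has some dimension $n\le N$, and its poles satisfy $\sum a_k\le2N$. By (13) and Jensen's inequality,
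$$\mathsf e\ge N-\operatorname{tr}\chi P_V\ge(N-n)+\sum_{k=1}^ne^{-2a_k}\ge e^{-4}N.$$

**The poles of FouL.** On the closed left half-plane, $|s_\pm-s|\ge2$ and $\max_\pm|s_\pm-s|\ge\Omega$. Therefore
$$|G'|\le\frac12,\qquad|\operatorname{Im}G|<\frac\pi2,\qquad|e^{G(s)}|^2\le\frac1{\min_\pm|s_\pm-s|}\le\frac12.\tag{15}$$
So $s\mapsto2\pi ik+G(s)$ is a contraction of that half-plane. Its fixed point has $a_k>0$ and $|b_k-2\pi k|<\pi/2$. The poles are thus distinct, and uniqueness gives $\lambda_{-k}=\bar\lambda_k$. Let $V=\operatorname{span}\{e^{\lambda_kt}\}$.

Put $j=M+1-k\in[1,N]$ and $D_k=\Omega-b_k$, so that $2\pi(j-\frac34)\le D_k\le2\pi j$. The fixed-point equation gives
$$e^{2a_k}=\frac{|s_+-\lambda_k|\,|s_--\lambda_k|}\Omega\le(2+a_k+2\pi j)\,\frac{2+a_k+2\Omega}\Omega.$$
This first yields $a_k=O(\log(j+1))$. Substituting back yields $a_k\le\frac12\log j+O(1)$.

**The error of FouL.** By (1) and symmetry,
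$$\mathsf f=\frac2\pi\sum_k\arctan\frac{a_k}{D_k}\le\frac2\pi\sum_{j=1}^N\frac{\frac12\log j+O(1)}{2\pi(j-\frac34)}=\frac{\log^2N}{4\pi^2}+O(\log N).$$

To bound $\mathsf t$, put $g=e^G$, so that $g(\lambda_k)=e^{\lambda_k}$. The function $(g(s)-g(\lambda_k))/(s-\lambda_k)$ lies in the Hardy space $H^2$ of the left half-plane. It is therefore the transform of a function supported on negative times.

Consequently, applying the Fourier multiplier $g(i\xi)$ and restricting to positive times multiplies $e^{\lambda_kt}$ by $e^{\lambda_k}$. On $V$ this operation equals $S_1$. By (15) and symmetry,
$$\mathsf t\le\int|g(i\xi)|^2\rho_V(\xi)\,d\xi\le\frac2\pi\sum_k\int\frac1{|s_+-i\xi|}\cdot\frac{a_k}{|i\xi-\lambda_k|^2}\,d\xi.$$
Split the $k$th integral at $|\xi-\Omega|=D_k/2$. The outer part is $O(1/j)$, and the inner part is $O(a_k\log(j+1)/j^2)$. Hence $\mathsf t=O(\log N)$, and (14) gives the stated upper bound.

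**Individual kernels.** For $|k|\le M/2$, (15) and the bound on $a_k$ give $a_k=\frac12\log N+O(1)$. The other poles contribute $O(\log N/N)$ to (1) on compact sets. A Riemann sum now shows that $\rho_V\to1/(2\pi)$ locally uniformly.

The unimodular multiplier $\mathsf B(\xi)=\prod_k\frac{i\xi+\bar\lambda_k}{i\xi-\lambda_k}$ has phase derivative $-2\pi\rho_V$. Thus $\mathsf B(\xi)/\mathsf B(0)\to e^{-i\xi}$, and these unitary multipliers converge strongly to the unit delay. The multiplier $\mathsf B$ maps $L^2(0,\infty)$ onto $L^2(0,\infty)\ominus V$ [16]. Hence $P_V\to\chi$ strongly.

**Lower bound for every SSM.** Let $\dim V=N$ and $\mathsf e\le\mathcal E_N+1$. By the upper bound and (14), the quantities $\mathsf e,\mathsf t,\mathsf f$ are all $O(\log^2N)$.

Put $R_k=|\lambda_k-i\Omega|$. The $k$th term of (1) has mass $\vartheta_k/\pi$ on $[\Omega,\infty)$, where $\vartheta_k\in(0,\pi)$ and $\sin\vartheta_k=a_k/R_k$. Since $\rho_V$ is even,
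$$\mathsf f\ge\frac2\pi\sum_k\frac{a_k}{R_k}=\frac2\pi\int_0^\infty\Big(\sum_{R_k\le R}a_k\Big)\frac{dR}{R^2}.\tag{16}$$

Fix $0<\varepsilon<1$. The following estimates are uniform for $N^\varepsilon\le R\le N$. Let $J=[\Omega-(1-\varepsilon)R,\Omega]$. From (12) and $\|F_JP_V\|\ge\|F_JP\|-\sqrt{\mathsf e}$,
$$\int_J\rho_V\ge(1-\varepsilon-o(1))\frac R{2\pi}.$$

A pole with $R_k>R$ satisfies $|i\xi-\lambda_k|\ge\varepsilon R_k$ on $J$. It contributes at most $a_k/(\pi\varepsilon^2R_k)$ to this integral. By (16), such poles contribute $o(R)$ in total. Every other pole contributes at most $1$. So at least $(1-\varepsilon-o(1))R/(2\pi)$ poles have $R_k\le R$.

By (13), at most $\mathsf tR^{1-\varepsilon}=o(R)$ poles have $a_k\le\frac{1-\varepsilon}2\log R$. Therefore
$$\sum_{R_k\le R}a_k\ge\big((1-\varepsilon)^2-o(1)\big)\frac{R\log R}{4\pi}.$$
Integrating over $[N^\varepsilon,N]$ in (16) gives
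$$\mathsf f\ge\big((1-\varepsilon)^2(1-\varepsilon^2)-o(1)\big)\frac{\log^2N}{4\pi^2}.$$
Apply the last inequality of (14) and let $\varepsilon\to0$. ∎

### B.5 Proofs for the Examples

Both proofs use the fact that a contraction preserving $V$ cannot increase the distance to $V$.

*Proof of Proposition 8.* Put $L=N+m$ and $\varepsilon^2=m/L$. Define orthonormal functions
$$w_j=\sqrt{1-\varepsilon^2}\,\sum_{l\ge0}\varepsilon^l\ell_{j+lL},\qquad0\le j<L.$$
They satisfy $Tw_j=w_{j-1}$ for $j\ge1$ and $Tw_0=\varepsilon w_{L-1}$. Let $W=\operatorname{span}\{w_j:j<N\}$. It lies in an SSM space, so $d(t)$ is $O(t^2)$ at zero and decays exponentially. Hence (7) applies.

For $j<N\le i<L$, the vector $T^kw_j$ has a component along $w_i$ only when $k=j-i+lL$ with $l\ge1$. That component is $\varepsilon^l$. Writing $q=L-i$,
$$\mathcal D\le\frac{\varepsilon^2}{1-\varepsilon^2}\sum_{j=0}^{N-1}\sum_{q=1}^m\frac1{j+q}\le\frac mN\sum_{s=1}^{L-1}\frac{\min(s,m)}s\le\frac{m^2}N\Big(1+\log\frac Lm\Big).$$

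Let $V$ be an SSM space with $\dim V\le N+m/2$, and put $x_j=\operatorname{dist}(w_j,V)^2$. Then $\varepsilon^2x_{L-1}\le x_0\le\dots\le x_{L-1}$. The error $\mathsf e=\sum_{j<N}x_j$ is thus at least $N\varepsilon^2x_{L-1}\ge mx_{L-1}/2$. Therefore
$$\frac m2\le L-\dim V\le\sum_{j<L}x_j\le\mathsf e+mx_{L-1}\le3\mathsf e.\qquad∎$$

*Proof of Proposition 9.* For $0\le j<N$, let $f_j$ be the normalized indicator of $[\frac74 2^j,2^{j+1}]$, and let $W$ be their span. Then
$$d(t)\le\sum_{2^{j+1}>t}\|S_tf_j-f_j\|^2\le\sum_{2^{j+1}>t}\frac{8t}{2^j}\le32.$$
The $4N$ functions $S_{i2^j/4}f_j$, with $0\le i\le3$, are orthonormal. For an SSM space $V$ of dimension at most $2N$, their squared distances to $V$ sum to at least $2N$. That sum is at most $4\sum_j\operatorname{dist}(f_j,V)^2$, so the error is at least $N/2$. ∎
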